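# Active Ranking under Every Strongly Transitive Noise Model: A Formula for Sorting and an Obstruction for Top-K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking from adaptively chosen noisy pairwise comparisons under an arbitrary strongly stochastically transitive (SST) matrix $P$. The matrix is known, and the assignment of the $n$ items to ranks is not. For sorting all items with error probability $\delta\le\min\{1/n,1/10\}$, we determine the expected sample size up to constant factors, for every $P$ with distinct rows $P_1,\dots,P_n$ and entries bounded away from 0 and 1. It is $\log(1/\delta)\sum_c\|P_c-P_{c+1}\|_\infty^{-2}$, against $\log(1/\delta)\,n^2/\min_c\|P_c-P_{c+1}\|_2^2$ for passive ranking.

For top-$K$ ranking, no efficiently computable formula of comparable accuracy exists unless P = NP. Even for $K=1$ and parametric $P$, the sample complexity at error $1/10$ is NP-hard to approximate within $2^{\log^{1-\eta}n}$, for any $\eta>0$. Under the Exponential Time Hypothesis it cannot be approximated in polynomial time within $n^{o(1)}$. When the rows of $P$ are evenly separated along the ranking, we do obtain a formula for top-$K$ partitioning, accurate up to $n^{o(1)}$ at constant error.

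## 1. Introduction

Pairwise comparisons are a standard way to order items in search, recommendation and crowdsourcing. They are noisy and costly, so one would like to choose each pair after seeing the earlier outcomes. (Mohajer et al., 2017) asked how much such *active* ranking saves over *passive* ranking, and how the sample size for the top $K$ items depends on $K$. They bounded the sample size through a separation measure $\Delta_K$. Examining two noise models, they found that the saving changes greatly from one to the other.

This raises a broader question: for an arbitrary noise model, which separation measure gives the sample complexity?

The measure $\Delta_K$ records how reliably an item beats its neighbor. But two neighbors may be nearly tied against each other and still perform very differently against a third item, which we call a *witness*. Using witnesses looks circular, because a witness is identified by its rank, and the ranks are what we want to learn. We show that the circularity costs nothing when all items are sorted with high confidence. When only the best item is wanted, it can encode an arbitrary monotone circuit.

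**Contribution.** We fix an SST matrix $P$ and consider the best scheme for that matrix. The scheme knows $P$ but not the ranking. Our lower bounds assume entries bounded away from 0 and 1. We have three results.

1. Sorting with error $\delta\le\min\{1/n,1/10\}$ takes
$$\Theta\big(H\log(1/\delta)\big),\qquad H=\sum_{c=1}^{n-1}\frac1{\|P_c-P_{c+1}\|_\infty^2},\tag{1}$$
comparisons in expectation. Together with the passive limit, this gives the gain of active sorting for every such model, up to constants.
2. For each fixed $K$, the top-$K$ sample complexity at error $1/10$ is NP-hard to approximate within $2^{\log^{1-\eta}n}$. Unless P = NP, no efficiently computable replacement for $\Delta_K$ is correct on all SST models, even up to polylogarithmic factors.
3. For models whose rows are evenly separated, we determine the constant-error sample complexity of top-$K$ partitioning up to $n^{o(1)}$. At this accuracy it does not depend on $K$.

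**Related work.** (Feige et al., 1994) settled the order of the sample complexity under uniform noise. Later gap-dependent bounds use direct gaps (Ren et al., 2019; 2020), Borda scores (Heckel et al., 2019), or Euclidean distances between rows (Saad et al., 2023). Nearly instance-optimal top-$K$ schemes are known for the Bradley-Terry-Luce (BTL) model (Chen et al., 2018). Asymptotically optimal ones, as $\delta\to0$, are known for exponential-family utility models (Goldberger & Rudi, 2026). (Saad et al., 2026) use the whole matrix to find a Condorcet winner. (Ren et al., 2020) note that third items obstruct instance-wise lower bounds in terms of direct gaps.

Our benchmark is the one used for passive top-$K$ ranking by (Chen et al., 2017), who left the active setting open. Noiseless relatives of our problem are nuts-and-bolts sorting (Komlós et al., 1998) and bipartite sorting (Goswami & Jacob, 2024). Section 3.3 gives a quantitative comparison.

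## 2. Problem Formulation

**Comparison model.** An unknown bijection $r:[n]\to[n]$ gives each item its rank, with rank 1 the best. When $x$ and $y$ are compared, $x$ wins with probability $P_{r(x),r(y)}$, independently of earlier outcomes. Here $P_{ij}+P_{ji}=1$. Comparing an item with itself means tossing a fair coin.

**SST model.** We assume $P_{ij}\ge P_{i+1,j}$ for all $i<n$ and all $j$. Each row $P_i$ is then nondecreasing. We call $P$ *$\kappa$-bounded* if its entries lie in $[\kappa,1-\kappa]$. We call it *parametric* if $P_{ij}=\Phi(w_i-w_j)$ for a nondecreasing link $\Phi$ and scores $w_1\ge\dots\ge w_n$. Parametric matrices are SST.

**Performance metric and goal.** Top-$K$ *partitioning* asks for the set of the $K$ best items, and top-$K$ *sorting* also asks for their order. A scheme may depend on $P$. It is *$\delta$-correct* if, for every $r$, it stops with the right answer with probability at least $1-\delta$. Its sample size is its expected number of comparisons, maximized over $r$.

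We write $S_{K,\mathsf P}$ and $S_{K,\mathsf S}$ for the optimal sample sizes of the two tasks, and $S$ for that of sorting all items. A *passive* scheme makes a fixed number of comparisons and chooses all pairs before seeing any outcome. Passive limits carry the superscript $\mathsf{pas}$.

Throughout, $\delta\le1/10$. The constant $C$ is universal, and $c_\kappa>0$ depends only on $\kappa$.

## 3. Main Results

### 3.1. Sorting

Let $H$ be as in (1), and let $H^{\mathsf{pas}}=n^2/\min_c\|P_c-P_{c+1}\|_2^2$.

**Theorem 1** *For every $\kappa$-bounded SST matrix with distinct rows,*
$$c_\kappa H\log\frac1\delta\le S\le CH\log\frac n\delta,\qquad c_\kappa H^{\mathsf{pas}}\log\frac1\delta\le S^{\mathsf{pas}}\le CH^{\mathsf{pas}}\log\frac n\delta .$$
*The upper bounds do not need $\kappa$-boundedness, and the active scheme spends polynomial time per comparison.*

The substance of the theorem is the active upper bound, proved in Section 4.2. The other three inequalities follow from standard arguments, given in Section 5.

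**Active vs. passive ranking:** For $\delta\le1/n$ and fixed $\kappa$, the gain is $\Theta(H^{\mathsf{pas}}/H)$. The ratio $H^{\mathsf{pas}}/H$ always lies between 1 and $n^2$, and Table 1 shows that both orders occur.

| Noise model ($i<j$) | Active | Passive | Gain |
|---|---|---|---|
| BTL, $P_{ij}=1/(1+e^{(i-j)/n})$ | $n^3\log n$ | $n^3\log n$ | $1$ |
| Uniform, $P_{ij}=\frac12+\gamma$ | $\gamma^{-2}n\log n$ | $\gamma^{-2}n^2\log n$ | $n$ |
| Threshold, $P_{ij}=\frac12+\gamma\mathbb 1\{j-i\ge n/4\}$ | $\gamma^{-2}n\log n$ | $\gamma^{-2}n^2\log n$ | $n$ |
| $P_{12}=\frac12+\frac1n$, otherwise $P_{ij}=\frac34$ | $n^2\log n$ | $n^4\log n$ | $n^2$ |

*Table 1.* Orders of the sample complexity of sorting all items, for $\delta=1/n$ and $\gamma\le1/4$.

**Remark 1** The active scheme can be made safe against a misspecified $P$. Let $\epsilon_c=\|P_c-P_{c+1}\|_\infty$ be attained in column $j_c$. After the $s$-th run proposes the order $x_1,\dots,x_n$, compare each of $x_c$ and $x_{c+1}$ with $x_{j_c}$, $O(\epsilon_c^{-2}\log(ns/\delta))$ times. Accept if, for every $c$, the first win frequency exceeds the second by $\epsilon_c/2$. Otherwise rerun.

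A wrong order contains an inverted adjacent pair, so under *any* SST matrix it is accepted with probability at most $\delta/(2s^2)$. Under $P$ the expected cost remains $O(H\log(n/\delta))$. Knowledge of $P$ is thus used for speed and termination, and the reliability of an accepted order does not depend on it.

### 3.2. Top-K Ranking

The Exponential Time Hypothesis (ETH) states that, for some $a>0$, 3-SAT on $p$ variables cannot be decided in time $O(2^{ap})$ (Impagliazzo & Paturi, 2001).

**Theorem 2** *Fix $K\ge1$, $\eta>0$ and $\delta=1/10$. Consider parametric matrices with rational entries in $[1/4,3/4]$. For both $S_{K,\mathsf P}$ and $S_{K,\mathsf S}$:*

*(a) Approximation within a factor $2^{\log^{1-\eta}n}$ is NP-hard.*

*(b) Under ETH, no polynomial-time algorithm approximates within a factor $n^{o(1)}$.*

*(c) Consider a $\delta$-correct scheme that takes $P$ as input and spends polynomial time per comparison. If its sample size is always within the factor in (a) of optimal, then NP $\subseteq$ BPP. If it is always within $n^{o(1)}$, then ETH fails for randomized algorithms.*

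The hard matrices have rows that are separated very unevenly. To measure this, define
$$\omega(s)=\min_i\|P_i-P_{i+s}\|_\infty,\qquad \bar\omega(s)=\max_i\|P_i-P_{i+s}\|_\infty .$$
Both functions are nondecreasing.

**Theorem 3** *For every $\kappa$-bounded SST matrix with distinct rows and every $1\le K<n$,*
$$c_\kappa\sum_{s=1}^{n-1}\bar\omega(s)^{-2}\le S_{K,\mathsf P}\le 2^{C\sqrt{\log n}}\log\frac1\delta\,\sum_{s=1}^{n-1}\omega(s)^{-2},\qquad S^{\mathsf{pas}}_{K,\mathsf P}\ge\frac{c_\kappa n^2\log(1/\delta)}{\|P_K-P_{K+1}\|_2^2}.$$
*The active bounds also hold for $S_{K,\mathsf S}$, with an extra factor $K$ in the upper bound.*

**Dependence on K:** Call the rows *evenly separated* if $\bar\omega(s)\le n^{o(1)}\omega(s)$ uniformly in $s$. For such models and constant $\delta$, the sum $\sum_s\omega(s)^{-2}$ gives the sample complexity of partitioning up to $n^{o(1)}$, for every $K$. It does the same for top-$K$ sorting when $K=n^{o(1)}$.

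**Arbitrary links:** Let $P_{ij}=\phi(j-i)$, where $\phi$ is nondecreasing, $\phi(t)+\phi(-t)=1$, and $\phi$ is constant for $t\ge\lfloor n/2\rfloor$. No smoothness is assumed. Then
$$\omega(s)=\bar\omega(s)=\max_t\{\phi(t)-\phi(t-s)\}.$$
To see this, note that $\|P_i-P_{i+s}\|_\infty$ maximizes the same increment over $1-i\le t\le n-i$. The increment is symmetric under $t\mapsto s-t$ and has a global maximizer $t\in[s/2,n/2]$. Either $t$ or $s-t$ lies in the allowed range.

### 3.3. Comparison to Related Work

Up to logarithms, the sorting bounds of (Ren et al., 2019), (Heckel et al., 2019) and (Saad et al., 2023) under SST are, respectively,
$$\sum_c\frac1{(P_{c,c+1}-\frac12)^2},\qquad\sum_c\frac{n^2}{\|P_c-P_{c+1}\|_1^2},\qquad\sum_c\frac n{\|P_c-P_{c+1}\|_2^2}.$$
Each is at least $H$, term by term. In the threshold model they are $\infty$, $\Theta(n^3/\gamma^2)$ and $\Theta(n^2/\gamma^2)$, whereas $H=(n-1)/\gamma^2$. Those schemes have the advantage of not being given $P$. Theorem 1 identifies the limit for each model, and we do not claim that it can be reached without knowing the model.

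For the best item, take $\phi(t)=\frac12+\frac14\sqrt{(t-n/4)_+/n}$ for $0\le t\le n/2$, extended as above. Here $\omega(s)\asymp\sqrt{s/n}$, so Theorem 3 gives $n^{1+o(1)}$. The measure $\Delta_K$ vanishes, the bound of (Saad et al., 2023) is $\Omega(n^2/\log n)$, and passive schemes need $\Omega(n^3/\log n)$.

For uniform noise, (Mohajer et al., 2017) use the passive baseline $n^3\log n/\gamma^2$. This is the cost of counting wins, which is suboptimal for that model (Chen et al., 2017). Table 1 uses the best passive scheme.

## 4. Proposed Ranking Algorithms

### 4.1. Recognizing a Substitute for a Witness

Fix ranks $a<b$, and let column $j$ attain $\epsilon=\|P_a-P_b\|_\infty>0$. Put $\theta=(P_{aj}+P_{bj})/2$. The *witness* of $(a,b)$ is the item of rank $j$.

We do not try to identify the witness itself. For an integer $m\ge1$, call an item $y$ an *$m$-gauge* if
$$P_{i,r(y)}\ge\theta+\tfrac\epsilon4\ \text{ for all } i\le a-m+1,\qquad P_{i,r(y)}\le\theta-\tfrac\epsilon4\ \text{ for all } i\ge b+m-1.\tag{2}$$

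To *read* an item $x$ with a gauge, compare the two repeatedly. Report "above" if the win frequency of $x$ exceeds $\theta$, and "below" otherwise. The reading is *wrong* if it says "below" when $r(x)\le a-m+1$, or "above" when $r(x)\ge b+m-1$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/\beta))$ comparisons make the probability of a wrong reading at most $\beta$.

An *$m$-frame* is a partition $(U,W,V)$ of the items with at most $m/4$ *strays*. A stray is an item of $U$ with rank greater than $a-m$, or an item of $V$ with rank less than $b+m$. The next lemma breaks the circularity: by counting, a coarse frame can certify a gauge that is finer than the frame.

**Lemma 1** *Given an $m$-frame with $|W|\le Dm$, where $D\ge2$, there is a randomized check that uses $O(\epsilon^{-2}D^2\log D)$ comparisons. It accepts the witness with probability at least $0.9$. It accepts any item that is not an $m$-gauge with probability at most $0.1$.*

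*Proof.* For the item $y$ being checked, let
$$u(t)=|U|+\#\{x\in W:P_{r(x),r(y)}\ge t\}.$$
If $y$ is the witness, then $u(\theta+\epsilon/2)$ counts every item of rank at most $a$, except for strays in $V$. Hence $u(\theta+\epsilon/2)\ge a-m/4$.

If $y$ violates the first condition in (2), then $a\ge m$. By monotonicity, every item counted in $u(\theta+\epsilon/4)$ is a stray or has rank at most $a-m$. Hence $u(\theta+\epsilon/4)\le a-3m/4$.

Draw $x$ uniformly from $W$, and let $\xi$ indicate that its win frequency against $y$ exceeds $\theta+3\epsilon/8$. Use $O(\epsilon^{-2}\log D)$ comparisons, so that the frequency deviates by $\epsilon/8$ or more with probability at most $1/(16D)$. Then $|U|+|W|\,\mathbb E\xi$ is at least $a-5m/16$ in the first case, and at most $a-11m/16$ in the second. Thus $O(D^2)$ independent draws distinguish the two cases with probability $0.95$.

Test the second condition symmetrically, and accept if both tests pass. ∎

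### 4.2. Sorting: A Coarse-to-Fine Algorithm

The algorithm keeps an estimate $\hat r(x)$ of every rank and halves a scale $m$ at each level. As in (Ajtai et al., 1983), a few items may be badly misplaced at coarse levels. Reliability increases as $m$ decreases, so the cost of high confidence forms a geometric series.

A *cut* $c\in[n-1]$ is the pair of ranks $(c,c+1)$, with gap $\epsilon_c$ and witness rank $j_c$. Put
$$L=\ln(100n/\delta),\qquad\beta_m=\beta_0e^{-8L/m},$$
where $\beta_0$ is a small universal constant. Let $m_0$ be the largest power of two not exceeding $n-1$.

We use median elimination (Even-Dar et al., 2006). Given $\nu$ coins, it makes $O(\nu)$ tosses and, with probability at least $0.95$, returns a coin whose bias is within $0.1$ of the largest.

---

**Algorithm 1** SORT

Set $\hat r\equiv1$. For $m=m_0,m_0/2,\dots,1$, do the following.

1. **Choose cuts.** For $k=1,\dots,\lfloor(n-1)/m\rfloor$, let $c_k$ maximize $\epsilon_c$ over $(k-1)m<c\le km$. Add a first dummy cut $0$, which always reads "below", and a last dummy cut $n$, which always reads "above".

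2. **Find gauges.** For each chosen non-dummy cut $c$, let $U=\{\hat r\le c-9m\}$, let $V=\{\hat r>c+9m\}$, and let $W$ be the remaining items. List all items by increasing $|\hat r-j_c|$. In rounds $t=1,2,\dots$:
   - Run median elimination on the first $\min\{2^tm,n\}$ items. A toss is the check of Lemma 1 with $D=35$.
   - Check the returned item $C(L+t)$ more times. If most checks accept, adopt it as the gauge of $c$ and stop.

3. **Relocate items.** For each item $x$, in attempts $t=1,2,\dots$:
   - Read $x$ at every chosen cut within $2^tm$ of $\hat r(x)$, with error at most $\beta_m^t2^{-t-2}$ each.
   - If some $c_k$ reads "below" and $c_{k+1}$ reads "above", set $\hat r(x)\leftarrow c_{k+1}$ and stop.

Return $\hat r$.

---

*Proof of the active upper bound in Theorem 1.* Say that the run *fails* if Step 2 uses a partition that is not an $m$-frame with $|W|\le35m$, or adopts an item that is not an $m$-gauge. All bounds below concern the run up to its first failure.

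**One relocation.** Consecutive chosen cuts, including the dummies, are at most $2m-1$ apart. Attempt $t$ reads at most $2^{t+2}$ non-dummy cuts. Call an attempt *faulty* if some reading is wrong. This has conditional probability at most $\beta_m^t$.

If a non-faulty attempt stops, then $c_k-m+2\le r(x)\le c_{k+1}+m-1$. The new estimate therefore satisfies
$$|\hat r(x)-r(x)|\le3(m-1).\tag{3}$$

A non-faulty attempt must stop once $2^tm\ge|\hat r(x)-r(x)|+3m$. Indeed, within distance $3m$ of $r(x)$ there is a cut that must read "below" and a later cut that must read "above".

**Displacements.** We may couple the run with independent Bernoulli variables $I_{m,x,t}$ of means $\beta_m^t$, so that attempt $(m,x,t)$ is faulty only if $I_{m,x,t}=1$. To do so, draw one uniform variable for each potential attempt. Use it to decide both $I_{m,x,t}$ and the fault, and then draw the outcomes conditionally on the fault status.

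Let $J_m(x)$ be the largest $t$ with $I_{m,x,t}=1$, or $0$ if there is none. Define $Z_{2m_0}(x)=4$ and
$$Z_m(x)=\begin{cases}4,&J_m(x)=0,\\ 2Z_{2m}(x)+2^{J_m(x)},&J_m(x)>0.\end{cases}$$
For each $m$, these variables are i.i.d. over $x$. A faulty attempt moves the estimate by at most $2^{J_m(x)}m$. By (3) and induction, after level $m$ we have
$$|\hat r(x)-r(x)|\le mZ_m(x).\tag{4}$$
The initial estimate satisfies (4) with $m=2m_0$.

If $\mathbb EZ_{2m}^4\le257$, then
$$\mathbb E[Z_m^4;\,Z_m>4]\le\sum_{t\ge1}8\beta_m^t\,(16\cdot257+16^t)=O(\beta_m).\tag{5}$$
For small $\beta_0$ this is at most 1. By induction, $\mathbb EZ_m^4\le257$ and (5) hold at every level.

**Frames.** Fix a level $m$ and a chosen cut $c$, and write $Z=Z_{2m}$. By (4), an item with $Z(x)=4$ is displaced by at most $8m$. Such an item is not a stray, and at most $34m$ such items lie in $W$.

Every stray, and every other item of $W$, satisfies
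$$Z(x)>4\quad\text{and}\quad|r(x)-c|\le5mZ(x).$$
These events are independent over $x$. By (5), their expected number is at most $\mathbb E[10mZ+1;\,Z>4]\le C_1m\beta_{2m}$, for a universal $C_1$. By the Chernoff bound, at least $m/4$ of them occur with probability at most
$$(4eC_1\beta_{2m})^{m/4}\le e^{-L},$$
provided $\beta_0$ is small.

**Error probability.** Given a valid frame, round $t$ of Step 2 adopts a non-gauge with probability at most $2^{-t}e^{-L}$. Fewer than $2n$ non-dummy cuts are chosen over all levels, so the run fails with probability at most $4ne^{-L}$.

The probability of any faulty attempt at level 1 is at most $2n\beta_1\le ne^{-L}$. Without one, (3) gives $\hat r=r$. The total probability of these bad events is at most $\delta/20$.

**Cost of finding a gauge.** Let $\nu$ be the position of the witness $y^*$ in the list. An item $y$ can precede $y^*$ only if
$$|r(y)-j_c|\le2m\big(Z(y)+Z(y^*)\big).$$
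Therefore $\mathbb E\nu\le2\sum_y\mathbb P\{4mZ\ge|r(y)-j_c|\}=O(m)$.

Once $2^tm\ge\nu$, each round stops with probability at least $0.9$. Round $t$ uses $O(2^t(m+L))$ checks. Given the past, the expected number of checks is thus $O((1+\nu/m)(m+L))$. The expected number of comparisons for cut $c$ is $O((m+L)\epsilon_c^{-2})$.

**Cost of relocation.** The last attempt $t$ for item $x$ satisfies
$$2^t\le Y(x):=2\max\{2Z(x)+3,\ 2^{J_m(x)}\}.$$
The variables $Y(x)$ are identically distributed, with bounded second moment. Item $x$ is read at $c$ only if $|r(x)-c|\le2mY(x)$. Its readings there cost $O(\epsilon_c^{-2}Y(x)\log(1/\beta_m))$ in total. Summing over $x$, the expected cost at $c$ is
$$O\big(\epsilon_c^{-2}\log(1/\beta_m)\,\mathbb E[Y(4mY+1)]\big)=O\big((m+L)\epsilon_c^{-2}\big).$$

**Sample complexity.** Each chosen cut has the largest gap in its group of $m$ cuts, so $\sum_k\epsilon_{c_k}^{-2}\le H/m$. The expected cost up to termination or failure is therefore at most
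$$B=O\Big(H\sum_m(1+L/m)\Big)=O(HL).$$

Abort and restart any run that reaches $4B$ comparisons. By Markov's inequality, each run returns $r$ with probability at least $3/4-\delta/20$. It returns a wrong answer with probability at most $\delta/20$. The resulting scheme is $\delta$-correct and has sample size $O(HL)$. ∎

### 4.3. Partitioning

*Proof of the upper bound in Theorem 3.* For an integer $p$, an *$m$-split at $p$* is a set $X$ of items such that
$$\{r\le p-2(m-1)\}\subseteq X\subseteq\{r\le p+2(m-1)\}.$$
We want a 1-split at $K$. If $p\le2(m-1)$, the empty set is an $m$-split. If $p\ge n-2(m-1)$, the full set is one.

Otherwise, apply Section 4.1 to the ranks $(a,b)=(p,p+m)$. Their gap is at least $\omega(m)$. Let $j$ be the rank of their witness. Put $R=2^{\lceil\sqrt{\log_2n}\rceil}$ and $M=Rm$. Recursively compute $M$-splits $X_\pm$ at $p\pm4M$ and $Y_\pm$ at $j\pm4M$.

The partition $(X_-,\,X_+\setminus X_-,\,X_+^{c})$ is an $m$-frame without strays, and its middle part $W$ has at most $12M$ items. The set $Y_+\setminus Y_-$ has at most $12M$ items and contains the witness.

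Apply Lemma 1, with $D=12R$, to each item of $Y_+\setminus Y_-$, repeating the check $O(\log(n/\delta))$ times. Adopt any item accepted by a majority. Read all of $W$ with this gauge, and return $X_-$ together with the items that read "above". By (2), this set is an $m$-split at $p$, provided no majority or reading errs.

There are $O(4^{\log_Rn})$ calls. Giving each majority and each reading error $\delta/n^{O(1)}$ makes the total error at most $\delta$. Each call costs $O(R^4\log(n/\delta)\,m/\omega(m)^2)$, and $m/\omega(m)^2\le\sum_s\omega(s)^{-2}$. Since $R^4\,4^{\log_Rn}=2^{O(\sqrt{\log n})}$, the bound follows.

For top-$K$ sorting, compute 1-splits at $1,\dots,K$, each with error $\delta/K$. ∎

## 5. Lower Bounds and Passive Ranking

For $p,p'\in[\kappa,1-\kappa]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le2(p-p')^2/\kappa$. We also use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). If two rankings have different correct answers, the expected sum of the divergences between their outcome laws, over the comparisons made by a $\delta$-correct scheme, is at least $\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta))$.

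**Active sorting.** Swap the items of ranks $c$ and $c+1$. Only comparisons involving these two items change, and each probability changes by at most $2\epsilon_c$. The two items therefore take part in at least $c_\kappa\epsilon_c^{-2}\log(1/\delta)$ comparisons in expectation. Summing over $c$ counts each comparison at most four times.

**Passive lower bounds.** Make the same swap, and average over a uniformly random $r$. Each pair of distinct items in the design is then a uniform pair of ranks. The mean divergence per comparison is at most $8\kappa^{-1}\|P_c-P_{c+1}\|_2^2/\binom n2$. Take the minimizing $c$ for Theorem 1, and $c=K$ for Theorem 3.

**Passive upper bound.** Let $g=\min_c\|P_c-P_{c+1}\|_2$. Compare every pair $t=\lceil4g^{-2}\ln(2n/\delta)\rceil$ times, and fit the ranking by least squares.

Suppose a permutation $\sigma$ moves $k$ ranks. All rows are nondecreasing, so the rearrangement inequality gives
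$$\sum_{i,j}(P_{ij}-P_{\sigma(i),\sigma(j)})^2\ge\sum_i\|P_i-P_{\sigma(i)}\|_2^2\ge kg^2.$$
By Hoeffding's inequality, $\sigma$ fits at least as well as the truth with probability at most $e^{-tkg^2/4}$. There are at most $n^k$ such permutations, so the error is at most $\sum_{k\ge2}(\delta/2)^k\le\delta$.

Finally, $(n-1)g^2\le\sum_j(P_{1j}-P_{nj})^2\le n$. Rounding $t$ up therefore costs only a constant factor. This completes the proof of Theorem 1. ∎

**Active partitioning.** We use a truncation argument in the spirit of (Simchowitz et al., 2017). Randomly relabel the items, which makes the scheme symmetric. Let exactly one of $x,x'$ belong to the top $K$. Let $\epsilon$ be the sup-distance between their rows, and put $\tau=\kappa/(100\epsilon^2)$.

Let $E$ be the event that the scheme classifies both items as their true ranks require, and compares $x'$ at most $\tau$ times. Consider the experiment in which $x'$ behaves as a copy of $x$. There $E$ has probability at most $1/2$, by symmetry.

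Stop both experiments just before the number of comparisons of $x'$ exceeds $\tau$. Their divergence is at most $2\tau\epsilon^2/\kappa=0.02$. By Pinsker's inequality, $E$ has probability at most $0.6$ in the real experiment. Hence $x'$ is compared at least $0.3\tau$ times in expectation.

Apply this to every $x'$, taking $x$ of rank $K$ or $K+1$ on the other side of the boundary. Summing gives
$$S_{K,\mathsf P}\ge c_\kappa\Big(\sum_{s\le K}\bar\omega(s)^{-2}+\sum_{s\le n-K}\bar\omega(s)^{-2}\Big)\ge c_\kappa\sum_{s<n}\bar\omega(s)^{-2}.$$
This completes the proof of Theorem 3. ∎

## 6. Hardness of Top-K Ranking

Sorting must locate every item, including all the witnesses. A top-$K$ scheme can instead choose which witnesses are worth finding. We show that this choice can be an arbitrary monotone optimization problem.

A *monotone circuit* consists of inputs and AND/OR gates, each gate having two distinct predecessors. Let $\mathrm{opt}$ be the least number of inputs that must be set to 1 to make the output 1.

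**Proposition 1** *Fix $K$. From a monotone circuit with $N\ge K+1$ nodes, one can compute in polynomial time a parametric matrix and a number $T_0\le N^{O(1)}$. The matrix has rational entries in $[1/4,3/4]$ and size $N\le n\le N^{O(1)}$, and the following hold.*

*(i) Top-$K$ sorting with error at most $1/n$ is possible with $O(\mathrm{opt}\cdot T_0\log n)$ comparisons.*

*(ii) For uniformly random $r$, any scheme limited to $T=\mathrm{opt}\cdot T_0/(40000\ln n)$ comparisons finds the top-$K$ set with probability at most $1/2$.*

### 6.1. Construction

The basic component is a hidden informative pair, as in the lower bounds of (Falahatgar et al., 2018) and (Goswami & Jacob, 2024). We connect such pairs so that items can be found cheaply only by following the circuit.

**Blocks.** Let $q=10^{10}N^6$. Each node $v$ has two blocks of items.

- The block $B_v$ has $q^4$ items, including one special item $b_v$.
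- For a gate, $A_v$ has $q^2$ items. It contains a subset $F_v$ of size $q$, which contains one special item $a_v$.
- For an input, $A_v=F_v=\{a_v\}$.

Add $K-1$ singleton blocks. Number all blocks $1,\dots,M$. Give the highest numbers to the added singletons, and the next highest to the block $B_{\mathrm{out}}$ of the output node. Put
$$\sigma_k=k+2Mk^2,\qquad\rho=\frac1{16M^3},\qquad\epsilon=\frac\rho{4Nq^2},\qquad T_0=\epsilon^{-2}.$$
The *base probability* that an item of block $k$ beats an item of block $k'$ is $\frac12+\rho(\sigma_k-\sigma_{k'})$.

**Wires.** A *wire* $e=(b_u,X_e)$ adds $\epsilon_e$ to the probability that $b_u$ beats each item of $X_e$. We call these pairs *special*.

Each input $v$ has the wire $(b_v,\{a_v\})$, with $\epsilon_e=\epsilon q^2$. Each gate $v$ has three wires, taken from the following table, with $\epsilon_e=\epsilon N\sqrt{s_e}$.

| Role | Wire | $s_e$ |
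|---|---|---|
| Every gate $v$ | $(b_v,\{a_v\})$ | $q^4$ |
| OR gate, each predecessor $u$ | $(b_u,\{a_v\})$ | $q^2$ |
| AND gate, first predecessor $u$ | $(b_u,F_v)$ | $q^2$ |
| AND gate, second predecessor $u'$ | $(b_{u'},\{a_v\})$ | $q$ |

Every $\epsilon_e$ is at most $\rho/4$, and all entries are rationals in $[1/4,3/4]$. Each pair of blocks carries at most one wire.

**The matrix is parametric.** Give an item of block $k$ the score $20\sigma_k+o$. The offset $o$ is $3$ for $b_v$, $-2$ for $a_v$, $-1$ on $F_v\setminus\{a_v\}$, and $0$ otherwise.

A score difference determines both $\sigma_k-\sigma_{k'}$ and the offset difference $d\in[-5,5]$. A nonzero value of
$$\sigma_k-\sigma_{k'}=(k-k')\big(1+2M(k+k')\big)$$
determines $(k,k')$: reducing modulo $2M$ gives $k-k'$, and division then gives $k+k'$.

Between $B_u$ and $A_v$, a wire applies exactly when $d\ge4$ (if $X_e=F_v$) or $d\ge5$ (if $X_e=\{a_v\}$). Since $\epsilon_e\le\rho/4$, the win probability is a nondecreasing function of the score difference. The item of rank $K$ is $b_{\mathrm{out}}$.

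### 6.2. Proof of Proposition 1(i)

Compare every item with one fixed item, $O(\rho^{-2}\log n)$ times. The win probabilities of different blocks are ordered by block number and are at least $\rho/2$ apart. Since the block sizes are known, this reveals all blocks. The cost is $O(n\rho^{-2}\log n)=O(T_0\log n)$.

For each input $v$ in an optimal assignment, find $b_v$ by comparing each item of $B_v$ with $a_v$, $O(\epsilon_e^{-2}\log n)$ times. This *scan* costs $O(T_0\log n)$.

Now process the gates that evaluate to 1, in topological order.

- At an OR gate with a true predecessor $u$, scan $A_v$ against $b_u$ to find $a_v$.
- At an AND gate, scan $A_v$ against $b_u$ to find $F_v$. Then scan $F_v$ against $b_{u'}$ to find $a_v$.
- In both cases, finish by scanning $B_v$ against $a_v$ to find $b_v$.

Each of these at most $3N$ scans covers $s_e$ items and costs $O(N^{-2}T_0\log n)$. By a union bound, we obtain $b_{\mathrm{out}}$ with error at most $1/n$. ∎

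### 6.3. Proof of Proposition 1(ii)

Tell the scheme the block of every item. The hidden objects $b_v$ and $(F_v,a_v)$ are then uniform and independent across blocks. It suffices to bound the probability of naming $b_{\mathrm{out}}$. One comparison of a special pair has divergence at most $6\epsilon_e^2$ from its base law, in either direction.

**Early outcomes on gate wires.** For a gate wire, put $\tau_e=(10^6N|X_e|\epsilon_e^2)^{-1}$. Modify the experiment so that the first $\lfloor\tau_e\rfloor$ outcomes of each of its special pairs follow the base law. The total divergence is at most $3N\cdot6/(10^6N)$. By Pinsker's inequality, the success probability changes by less than $0.01$.

**Early outcomes on input wires.** For an input wire, put $\tau_e=\tau_0:=T_0/(400q^4\ln n)$. For every input $v$ and every $x\in B_v$, reveal in advance the first $\lfloor\tau_0\rfloor$ outcomes of the pair $(x,a_v)$.

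Let $\Lambda_x$ be the likelihood ratio of this string, special against base. Its logarithm is a sum of independent terms, each of absolute value at most $4\epsilon_e$ and absolute mean at most $6\epsilon_e^2$. Since $\tau_0\epsilon_e^2=1/(400\ln n)$, Hoeffding's inequality shows that all $\Lambda_x$ lie in $[1/2,2]$ with probability at least $1-1/n$.

Condition on revealed strings with this property. The hidden objects remain independent across blocks. The posterior of an input's $b_v$ is proportional to $\Lambda_x$, so any two of its probabilities differ by a factor of at most 4.

**Reduction to probes.** Consider a pair of items from two blocks joined by a wire $e$. Say that it is *probed* when it is about to be compared for the $(\lfloor\tau_e\rfloor+1)$-st time. At that moment, tell the scheme whether the pair is special.

All outcomes can be simulated from the revealed strings and these answers. The scheme therefore becomes a randomized strategy that only makes probes. It makes at most $T/\tau_e$ probes on wire $e$, and at most $T/\tau_0$ on all input wires together.

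**An idealized game.** Call an input $v$ *found* once a probe on its input wire hits $b_v$, or half of $B_v$ has been probed on that wire. Call a node *live* if it evaluates to 1 when exactly the found inputs are set to 1. A referee acts as follows.

- When $v$ becomes live, disclose $b_v$, $F_v$ and $a_v$.
- When the first predecessor of an AND gate $v$ becomes live, disclose $F_v$.
- Answer input probes truthfully.
- Answer a probe on a gate wire $(b_u,X_e)$ truthfully if both $b_u$ and $X_e$ are disclosed. Otherwise answer "no".

The strategy may ignore the disclosures. The real and idealized games agree until a forced "no" is false.

In the idealized game, the forced answers carry no information. Given all answers and disclosures, the undisclosed objects are therefore still independent across blocks. An undisclosed $b_u$ takes any given value with probability at most $8/q^4$. For a gate $v$, an undisclosed $a_v$ is uniform on $F_v$ if that set is disclosed, and uniform on $A_v$ otherwise.

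We now bound the conditional probability that a forced "no" is false.

- On a gate's own wire $(b_v,\{a_v\})$, neither item is disclosed. The probability is at most $8/q^5$.
- On an OR wire or a first AND wire, the predecessor is not live. The probability is at most $8/q^4$.
- On a second AND wire, either $u'$ is not live, or $F_v$ is undisclosed. The probability is at most $1/q^2$.

In every case it is at most $8/(q\,s_e|X_e|)$. Since $T\le NT_0$, wire $e$ receives at most $10^6N^4s_e|X_e|$ probes. Summing over the at most $3N$ gate wires, the two games differ with probability at most $24\cdot10^6N^5/q<0.01$.

**Few inputs are found.** A probe on an input not yet found hits with probability at most $8/q^4$. Finding an input without a hit takes $q^4/2$ probes. The expected number of found inputs is thus at most
$$\frac{10}{q^4}\cdot\frac T{\tau_0}=\frac{\mathrm{opt}}{10}.$$
The output node can be live only if at least $\mathrm{opt}$ inputs are found. This has probability at most $0.1$. If the output node is not live, the strategy names $b_{\mathrm{out}}$ with probability at most $8/q^4$.

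The total success probability is at most $0.01+1/n+0.01+0.1+8/q^4<1/2$. ∎

### 6.4. Proof of Theorem 2

Truncate a $\frac1{10}$-correct scheme at ten times its sample size. It still succeeds with probability at least $0.8$. Proposition 1 therefore gives
$$\Omega\Big(\frac{\mathrm{opt}\cdot T_0}{\log n}\Big)\le S_{K,\mathsf P}\le S_{K,\mathsf S}\le O(\mathrm{opt}\cdot T_0\log n).\tag{6}$$

**Part (a).** For every fixed $\eta'>0$, approximating $\mathrm{opt}$ for monotone formulas of size $N$ within $2^{\log^{1-\eta'}N}$ is NP-hard (Dinur & Safra, 2004). Take $\eta'=\eta/2$, and apply (6) with $n\le N^{O(1)}$.

**Part (b).** We use the hashing idea of (Marx, 2013). Fix $k\ge2$, and take a 3-CNF formula on $p$ variables, padded so that $k^2$ divides $p$. Split the variables into $k$ equal groups. Identify the assignments to a group with the field of size $D=2^{p/k}$, and put $G=2^{p/k^2}$.

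For a field element $\mu$, let $h_\mu(\alpha)\in[G^2]$ consist of the first $2p/k^2$ bits of $\mu\alpha$. For uniform $\mu$, two distinct elements collide with probability $G^{-2}$. Hence every set of at most $G$ elements is mapped injectively by some $h_\mu$.

Introduce an input $z_{g,\alpha}$ for each group $g$ and assignment $\alpha$, and form
$$\bigwedge_\mu\ \bigvee_{\beta\in[G^2]^k}\ \bigwedge_{\text{clauses }Q}\ \bigvee\big\{z_{g,\alpha}:\ h_\mu(\alpha)=\beta_g,\ \text{and assigning }\alpha\text{ to group }g\text{ satisfies }Q\big\}.$$
This formula has size $O(kp^32^{4p/k})$.

A satisfying assignment of the 3-CNF gives $\mathrm{opt}\le k$. Conversely, suppose at most $G$ inputs make the monotone formula true. Choose $\mu$ so that $h_\mu$ is injective on their values $\alpha$. The successful $\beta$ then selects at most one of these assignments per group, and together they satisfy every clause.

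So an unsatisfiable 3-CNF gives $\mathrm{opt}>G$. Empty disjunctions are simplified away beforehand. If the whole formula collapses to 0, the 3-CNF is unsatisfiable.

For large $p$, the gap $G/k$ is $n^{\Omega(1/k)}$. By (6), a polynomial-time $n^{o(1)}$-approximation would decide 3-SAT in time $2^{O(p/k)}$, where the constant in the exponent does not depend on $k$. Since $k$ is arbitrary, this contradicts ETH.

**Part (c).** Simulate the scheme on a uniformly random ranking, truncated at budgets $1,2,4,\dots$. Its success probability is at most $1/2$ for budgets up to $T$. It is at least $0.8$ once the budget reaches ten times the scheme's sample size.

Estimate these probabilities by repetition, and take the first budget whose estimate exceeds $0.65$. By (6), this budget divided by $T_0$ approximates $\mathrm{opt}$ within the scheme's optimality factor times $O(\log^2n)$. All budgets are polynomial. Parts (a) and (b) now apply with randomized algorithms. ∎

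## References

Ajtai, M., Komlós, J., and Szemerédi, E. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

Chen, X., Gopi, S., Mao, J., and Schneider, J. Competitive analysis of the top-K ranking problem. In *SODA*, 2017.

Chen, X., Li, Y., and Mao, J. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. In *SODA*, 2018.

Dinur, I. and Safra, S. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Falahatgar, M., Jain, A., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. The limits of maxing, ranking, and preference learning. In *ICML*, 2018.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 1994.

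Goldberger, M. and Rudi, N. Optimal top-k identification from pairwise comparisons. In *ICML*, 2026.

Goswami, M. and Jacob, R. On instance-optimal algorithms for a generalization of nuts and bolts and generalized sorting. In *APPROX*, 2024.

Heckel, R., Shah, N. B., Ramchandran, K., and Wainwright, M. J. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*, 2019.

Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 2001.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Komlós, J., Ma, Y., and Szemerédi, E. Matching nuts and bolts in $O(n\log n)$ time. *SIAM Journal on Discrete Mathematics*, 1998.

Marx, D. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 2013.

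Mohajer, S., Suh, C., and Elmahdy, A. Active learning for top-K rank aggregation from noisy comparisons. In *ICML*, 2017.

Ren, W., Liu, J., and Shroff, N. B. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. In *NeurIPS*, 2019.

Ren, W., Liu, J., and Shroff, N. B. The sample complexity of best-k items selection from pairwise comparisons. In *ICML*, 2020.

Saad, E. M., Verzelen, N., and Carpentier, A. Active ranking of experts based on their performances in many tasks. In *ICML*, 2023.

Saad, E. M., Thuot, V., and Verzelen, N. The sampling complexity of Condorcet winner identification in dueling bandits. *arXiv:2603.15189*, 2026.

Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*, 2017.
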